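# Three regimes of the storage capacity in the semi-supervised classification of structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier that must fit labeled doublets of points, and must not separate the two points of any unlabeled doublet, stores fewer labels than a purely supervised one. A replica-symmetric computation by Pastore predicts a loss of capacity proportional to the load $\alpha_u$ of unlabeled data. For Gaussian doublets with overlap $\rho=\cos\theta\in[0,1)$, in the thermodynamic limit, I determine the relative loss rigorously, up to absolute constant factors, for all $\theta$ and $\alpha_u$. It is $\alpha_u\theta^3$ for $\alpha_u\lesssim1$, then $\alpha_u^2\theta^3$ up to $\alpha_u\approx1/\theta$, and then $e^{\alpha_u\theta/\pi}/\alpha_u$ until it saturates. The replica-symmetric line bounds the capacity from above and is its exact tangent at $\alpha_u=0$. No straight line describes the whole transition as $\rho\to1$: the SAT region, rescaled by the two pure capacities, tends to a square instead of a triangle.

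## 1 Introduction

A standard measure of the expressive power of a class of classifiers is the number of random labels it can fit. For hyperplanes in $\mathbb R^n$ and unstructured inputs this storage capacity is $2n$ [1,2]. One reason to use unlabeled data is to make the class less expressive. If each object comes in two views, the classifiers that disagree on them can be discarded without knowing any label [3].

A simple model of this situation consists of doublets of correlated points. The storage problem of labeled doublets was solved in [4]. The dichotomies that separate no doublet were counted in a mean-field approximation in [5], and in [6,7] they were found to disappear at a second, unsupervised, SAT/UNSAT transition. Pastore [8] showed that the supervised transition is marginally stable within the replica-symmetric (RS) ansatz, while the unsupervised one requires replica symmetry breaking. He then combined $\alpha_sn$ labeled and $\alpha_un$ unlabeled doublets, and obtained for the critical value of $\alpha_s$ the RS estimate

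$$\bar\alpha^{\rm RS}=\alpha_c\left(1-\alpha_u/\alpha_*^{\rm RS}\right),\tag{1}$$

where $\alpha_c$ and $\alpha_*^{\rm RS}$ are the RS capacities of the two pure problems. He expected the ansatz to be unstable, but the qualitative picture to survive.

Rigorous capacities are known for convex perceptron problems [9–11], and asymptotically for the perceptron with a very negative margin [12]. More recently, variational formulas have been proved for the free energy of non-convex perceptrons with a scalar gap variable [13,14]. To my knowledge, Eq. (1) remains the only estimate of the semi-supervised capacity.

In this paper I establish, for Gaussian doublets with overlap $\rho=\cos\theta\ge0$, how far Eq. (1) is from the truth. Its slope at $\alpha_u=0$ is exact. The loss of capacity, however, is linear in $\alpha_u$ only while $\alpha_u$ is bounded. For small $\theta$ it then becomes quadratic, and finally exponential. At a fixed fraction $t\in(0,1)$ of the unsupervised capacity, the relative loss is only $\theta^{1-t+o(1)}$. Strongly correlated unlabeled views therefore leave the storage capacity almost intact until they nearly exclude every classifier by themselves.

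The quadratic regime reflects the marginal stability found in [8]. Close to the supervised capacity about $n$ constraints are tight, and about $xn$ of them carry a force smaller than $x$. Opening these weak contacts by a gap of order $\theta$ costs a fraction $\theta x^2$ of the capacity and frees $xn$ directions. Since a generic plane cuts $\alpha_u\theta n/\pi$ unlabeled doublets, one needs $x\approx\alpha_u\theta$. I prove that this strategy works, and that no other choice of labels does better by more than a constant factor.

Several techniques are borrowed. The RS upper bound follows Stojnic's use of Gordon's inequality [10]. Solutions are built with Bolthausen's iteration [15], and message passing followed by rounding was used for the negative perceptron in [16]. I also use Gluskin's Gaussian estimate for intersections of slabs [17], Frieze's combination of second moment and concentration [18], and sample compression [19].

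Sec. 2 defines the problem and states the results. Sec. 3 collects three tools. Secs. 4 and 5 treat the SAT and UNSAT phases, and Sec. 6 discusses what is left open. The auxiliary estimates are proved in the appendices.

## 2 Capacity loss in the semi-supervised problem

Fix $\theta\in(0,\pi/2]$, and put $\tau=\tan(\theta/2)$, $e_\pm=(\cos\frac\theta2,\pm\sin\frac\theta2)$ and $e_1=(1,0)$. Each doublet is generated by an independent $2\times n$ standard Gaussian matrix $G^\mu$, with rows $u^\mu,v^\mu$. Its two points are $(G^\mu)^Te_\pm$. The patterns of [8] lie on the hypercube, but the replica computation retains only their covariance, so it gives the same prediction here.

A weight vector $W$ gives the label $+1$ to both points when the gap variable $G^\mu W$ lies in the interior of the wedge

$$K=\{y\in\mathbb R^2:\ y_1\ge\tau|y_2|\}.$$

The dual cone $K^*=\{\lambda:|\lambda_2|\le\tau\lambda_1\}$ is generated by $e_\pm$. By symmetry, all the prescribed labels can be set to $+1$.

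**Constraint satisfaction problem (semi-supervised CSP).** *Given $p_s=\lfloor\alpha_sn\rfloor$ labeled and $p_u=\lfloor\alpha_un\rfloor$ unlabeled doublets, find $W$ and signs $\sigma^\mu$ such that $G^\mu W\in\operatorname{int}K$ for the labeled ones and $G^\mu W\in\operatorname{int}\sigma^\mu K$ for the unlabeled ones.*

For a standard Gaussian $g\in\mathbb R^2$, integration in polar coordinates identifies the constants in Eq. (1):

$$\frac1{\alpha_c}=\mathbb E\operatorname{dist}(g,K)^2=\frac12+\frac\theta\pi,\qquad \frac1{\alpha_*^{\rm RS}}=\mathbb E\operatorname{dist}(g,K\cup-K)^2=\frac{\theta-\sin\theta}\pi.\tag{2}$$

I write $\alpha_s=(1-\delta)\alpha_c$ with $\delta\in[0,1]$. Eq. (1) places the transition at $\delta_{\rm RS}=\alpha_u/\alpha_*^{\rm RS}$, which is of order $\alpha_u\theta^3$.

Throughout, "whp" means with probability tending to one as $n\to\infty$, all other parameters being fixed. The letters $c,C$ denote positive absolute constants, which may change from line to line.

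Let $\delta_-$ be the supremum of the values of $\delta$ at which the problem is UNSAT whp, or $0$ if there are none. Let $\delta_+$ be the infimum of those at which it is SAT whp, or $1$ if there are none. Then $\delta_-\le\delta_+$, and both are nondecreasing in $\alpha_u$.

A fixed plane cuts a doublet with probability $\varepsilon=\theta/\pi$. I set $A=\varepsilon\alpha_u$.

**Theorem 1.** *For all $\theta\in(0,\pi/2]$ and $\alpha_u>0$,*

$$c\min(1,\Psi)\le\delta_-\le\delta_+\le C\min(1,\Psi),\qquad
\Psi=\begin{cases}\alpha_u\theta^3,&\alpha_u\le1,\\ \alpha_u^2\theta^3,&1<\alpha_u\le\pi/\theta,\\ e^{A}/\alpha_u,&\alpha_u>\pi/\theta.\end{cases}$$

**Theorem 2.** *For all $\theta\in(0,\pi/2]$ and $\alpha_u>0$, one has $\delta_-\ge\min(1,\delta_{\rm RS})$. If $\alpha_u\le c$, then also $\delta_+\le\delta_{\rm RS}(1+C\alpha_u^{2/3})$.*

**Corollary.** *Let $\Lambda=\log(1/\theta)+\log\log(1/\theta)$. For fixed $\delta\in(0,1]$ and $\theta$ small enough, the problem is SAT whp if $A\le\Lambda-\log(1/\delta)-C$. It is UNSAT whp, even with no labeled data, if $A\ge\Lambda+C$. If $A=t\Lambda+O(1)$ with $t\in(0,1)$ fixed, then $\delta_\pm=\theta^{1-t+o(1)}$ as $\theta\to0$.*

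Thus the unsupervised transition lies at $\alpha_*=(\pi/\theta)(\Lambda+O(1))$. In the coordinates $(\alpha_s/\alpha_c,\alpha_u/\alpha_*)$, every point of the open unit square is SAT for $\theta$ small enough. At $\alpha_u=t\alpha_*$, Eq. (1) predicts a loss $\theta^{2+o(1)}$, which is too small. Replacing $\alpha_*^{\rm RS}$ by $\alpha_*$ would predict a loss $t$, which is too large.

## 3 Solutions with prescribed gaps and their deformations

Let $G$ be the $2p_s\times n$ matrix of the labeled data, and let $\mathcal S=\{W:GW\in K^{p_s}\}$ be the closed cone of its solutions. The Gaussian width of a compact set $Q$ is $\omega(Q)=\mathbb E\max_{z\in Q}h\cdot z$, with $h$ standard Gaussian.

For a Lipschitz map $F:\mathbb R^2\to\mathbb R^2$, define

$$\psi(q)=\alpha_s\,\mathbb E\,F(g)\cdot F(g_q),\qquad b=\alpha_s\,\mathbb E\operatorname{div}F(g),$$

where $g,g_q$ are standard planar Gaussians with correlation $q$. By Hermite expansion, $\psi$ is a power series with nonnegative coefficients, and $\psi'(q)=\alpha_s\mathbb E\langle\nabla F(g),\nabla F(g_q)\rangle$. Matrix norms and scalar products are those of Frobenius. The quantity $1-\psi'(1)$ plays the role of the replicon eigenvalue.

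**Lemma 1.** *Let $0<\alpha_s\le2$ and $\kappa>0$. Suppose that $y+F(y)\in K+\kappa e_1$ for all $y$, that $\gamma=1-\psi(1)\ge0$, and that $\psi'(1)<1$. Let $q_*\in(0,1]$ be the fixed point of $\psi$. For every $\eta>0$ there are, whp, a unit vector $W_1$ and fields $h\in(\mathbb R^2)^{p_s}$, independent of the unlabeled data, with the following properties.*

*(a) $G^\mu W_1\in K+\frac\kappa4e_1$ for all labeled $\mu$.*

*(b) The empirical law of the $h^\mu$ is within $\eta$ of the law of $g$ in the bounded-Lipschitz metric, and $|GW_1-h-F(h)|\le\eta\sqrt n$. If $\gamma=0$, then also $|G^TF(h)|\le(|1+b|+\eta)n$.*

*(c) The set $Q=\{z\perp W_1:\ W_1+z\in\mathcal S,\ |z|\le\sqrt{1-q_*^2}/q_*+\eta\}$ has $\omega(Q)\ge(\sqrt\gamma-\eta)\sqrt n$.*

The basic example is $F_\kappa(y)=\Pi_{K+\kappa e_1}(y)-y$, where $\Pi$ denotes the nearest-point projection. It takes values in $K^*$, and $(y+F_\kappa)\cdot F_\kappa=\kappa\,e_1\cdot F_\kappa$. Almost everywhere, $-\nabla F_\kappa$ is an orthogonal projection whose rank is the number of contacts. Gaussian integration by parts therefore gives

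$$\psi'(1)=-b=\psi(1)-\kappa\alpha_s\,\mathbb E\,e_1\cdot F_\kappa(g).\tag{3}$$

At $\kappa=0$ this reads $\psi'(1)=\psi(1)=1-\delta$, which is the marginality identity of [8].

The next lemma converts width into room for the unlabeled data.

**Lemma 2.** *Fix $s,w>0$. Let $Q$ be compact and convex, with $|z|\le s$ on $Q$ and $\omega(Q)\ge w\sqrt n$.*

*(i) Let $Q$, $y^\mu\in\mathbb R^2$ and $\sigma^\mu$ be deterministic, with $\mu$ ranging over the unlabeled doublets. Suppose that $\sum_\mu\mathbb E\operatorname{dist}(y^\mu+sg,\sigma^\mu K)^2\le w_0^2n$ for a fixed $w_0<w$. Then whp some $z\in Q$ has $y^\mu+G^\mu z\in\operatorname{int}\sigma^\mu K$ for all $\mu$.*

*(ii) Let $Q$ and a unit vector $W_1\in\operatorname{int}\mathcal S$ be independent of the unlabeled data, with $Q\perp W_1$ and $W_1+Q\subset\mathcal S$. If $s\le1$ and*

$$w^2>\delta_{\rm RS}+C\alpha_us^2(\theta+s),\tag{4}$$

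*then the problem is SAT whp, with the labels $\sigma^\mu=\operatorname{sgn}(u^\mu\cdot W_1)$.*

The last lemma provides sets of large width.

**Lemma 3.** *Let $L$ be a subspace of sufficiently large dimension $d$. Let the vectors $a_i$ have projections on $L$ of squared norm at most $4d$. Suppose that $t_i\ge4s$ and $\sum_ie^{-t_i^2/8s^2}\le d/100$. Then*

$$Q=\{z\in L:\ |z|\le2s,\ |a_i\cdot z|\le t_i\ \text{for all }i\}$$

*has measure at least $e^{-d/40}$ under $N(0,s^2I_L/d)$, and $\omega(Q)\ge s\sqrt d/2$.*

Finally, for standard planar Gaussians $y,y'$ with correlation $\cos t$, $0<t\le\pi/2$, I will need

$$\mathbb P(y\notin K,\ y'\in K)\ge ct,\qquad\mathbb P(y\notin K\cup-K,\ y'\in K)\ge c\min(t,\theta).\tag{5}$$

Lemmas 2 and 3 and Eq. (5) are proved in App. A, and Lemma 1 in App. B.

## 4 The SAT phase

### 4.1 Small load: the RS line as a tangent

Here I prove the second part of Theorem 2. Let $0<\delta\le c$ and consider first $F=F_0$. The matrix $\nabla F_0$ vanishes in $K$ and has norm at least one outside. By Eq. (5),

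$$\psi'(1)-\psi'(q)=\tfrac{\alpha_s}2\,\mathbb E\|\nabla F_0(g)-\nabla F_0(g_q)\|^2\ge c\sqrt{1-q}.$$

Integrating from $q$ to $1$ and using $\psi(1)=\psi'(1)=1-\delta$, I get

$$\psi(q)\ge(1-\delta)q+c(1-q)^{3/2}.$$

The fixed point therefore satisfies $1-q_*\le C\delta^{2/3}$.

Now apply Lemma 1 to $F_\kappa$. As $\kappa\to0$, the function $\psi$ converges uniformly, and $\psi'(1)$ and $q_*$ converge too. So Lemma 1(c) gives a set $Q$ of radius $s\le C\delta^{1/3}$, with $w^2$ arbitrarily close to $\delta$. By Eq. (4), the problem is SAT whp when

$$\delta>\delta_{\rm RS}+C\alpha_u(\theta\delta^{2/3}+\delta).$$

For $\delta\le2\delta_{\rm RS}$ and $\alpha_u\le1$, the last term is at most $C_1\alpha_u^{2/3}\delta_{\rm RS}$ with $C_1$ absolute, because $\delta_{\rm RS}\ge c\alpha_u\theta^3$. The choice $\delta=\delta_{\rm RS}(1+2C_1\alpha_u^{2/3})$ thus works for $\alpha_u\le c$. ∎

### 4.2 Intermediate load: opening the weak contacts

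**Proposition 1.** *If $1\le\alpha_u\le c/\theta$, then $\delta_+\le C\alpha_u^2\theta^3$.*

*Proof.* Put $r=M\theta$ and $x=M'\alpha_u\theta$, where $M$ is a large absolute constant and $M'$ is a much larger one. Take $c=1/M'$ in the hypothesis, so that $\theta\ll r\ll x\le1$. The constants $C$ in this proof do not depend on $M,M'$.

*The starting solution.* Let $\Omega(t)=\min(1,(2-|t|)_+)$ and

$$F(y)=F_0(y)+\big(r\,\Omega(y_1/x)+\kappa\big)e_1,$$

with $\kappa>0$ as small as needed. Then $y+F(y)\in K+\kappa e_1$. Since $|F_0(y)|\le|y_1|+\tau|y_2|$ and the bump is supported in $|y_1|\le2x$,

$$\psi(1)\le1-\delta+Crx^2.\tag{6}$$

The entry $(\nabla F_0)_{11}$ vanishes in $K$ and lies in $[-1,-\frac12]$ outside. Hence

$$\mathbb E\|\nabla F\|^2-\mathbb E\|\nabla F_0\|^2\le\frac rx\,\mathbb P(x\le g_1\le2x)\left[-1+2\,\mathbb P(\tau|g_2|>x)+\frac{2r}x\right]<0,$$

so $\psi'(1)<1$. By Eq. (6), Lemma 1 applies whenever $Crx^2\le\delta<1$. It gives a vector $W_1$ whose gap variables have an empirical law arbitrarily close to that of $Y=g+F(g)$. As $rx^2=MM'^2\alpha_u^2\theta^3$, it suffices to prove satisfiability for these $\delta$.

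*Rows and slacks.* Attach two rows to each labeled doublet. The first is its point having the smaller scalar product with $W_1$, and the second is $v^\mu$. The slack of a row $a$ is $t=|a\cdot W_1|$.

If $|a\cdot z|\le t$ for all rows, then $W_1+z\in\mathcal S$. Indeed, $v^\mu\cdot W$ does not change sign, so the same point keeps the smaller product, and this product stays nonnegative.

In terms of $Y$, the two slacks are $t^{(1)}=\cos\frac\theta2\,(Y_1-\tau|Y_2|)$ and $t^{(2)}=|Y_2|$. They have these properties:

- $t^{(1)}\le\kappa$ if $g_1<-2x$, and $t^{(1)}\ge0.7r$ if $|g_1|\le x$;
- $\mathbb P(g_1>0,\ t^{(1)}\le t)\le C(t+\theta)$, because $t^{(1)}\ge0.7(g_1-\tau|g_2|)$;
- $\mathbb P(t^{(2)}\le t)\le C(t+\theta)$, because $|Y_2-g_2|\le\tau|g|$.

Call a row frozen if its slack is at most $r/2$. Upper bounds on averages of bounded upper semicontinuous functions pass from $Y$ to the empirical law, with arbitrarily small error. Since $\alpha_s\le2$, the number of frozen rows is whp at most

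$$2n\left(\tfrac12-\tfrac x5+Cr\right)\le\left(1-\tfrac x4\right)n.$$

In the same way, the other rows satisfy

$$\sum_{\text{not frozen}}e^{-t_i^2/8\theta^2}\le Cn\big(xe^{-M^2/32}+\theta\big)\le\frac{xn}{500}.\tag{7}$$

*The free directions.* Let $L_0$ be the orthogonal complement of the frozen rows, of dimension $d_0\ge xn/4$. I claim that whp all but $\sqrt n$ labeled doublets satisfy $\|G^\mu|_{L_0}\|^2\le3d_0$.

There are at most $8^{p_s}$ possible choices of frozen rows. Fix one with $d_0\ge xn/4$ and condition on these rows. The squared norms are then independent $\chi^2$ variables with at most $2d_0$ degrees of freedom. The claim fails with probability at most $2^{p_s}e^{-cd_0\sqrt n}$, and a union bound over the choices proves it.

Let $L\subset L_0$ be the subspace orthogonal to $W_1$ and to the exceptional doublets. Its dimension $d$ satisfies $d\ge xn/5$ and $4d\ge3d_0$. By Eq. (7), Lemma 3 applies with $s=\theta$ to the rows that are not frozen. It yields a set $Q$ of radius $2\theta$ with $W_1+Q\subset\mathcal S$ and

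$$w^2=\theta^2x/20=M'\alpha_u\theta^3/20.$$

The right side of Eq. (4) is at most $C\alpha_u\theta^3$, so Lemma 2(ii) applies for $M'$ large. ∎

### 4.3 Large load: a search among exponentially many labelings

**Proposition 2.** *There are absolute constants $A_0,M$ such that $\delta_+\le Me^A/\alpha_u$ whenever $A\ge A_0$.*

*Proof.* Let $\delta=Me^A/\alpha_u$, which I may assume to be less than one. This forces $\varepsilon<Ae^{-A}$, so $\varepsilon$ is small and $A\varepsilon\le1$. Put $\beta=20A^2$ and $s=1/(\beta\alpha_u)$. The constants $c,C$ below do not depend on $A_0,M$.

*A reservoir of labeled solutions.* For $F_\kappa$ with $\kappa=\delta/8$, one has $\sqrt{\psi(1)}\le\sqrt{1-\delta}+\sqrt2\kappa<1$. By Eq. (3) and Lemma 1(a), there is a unit vector $W_0$ whose product with every labeled point is at least $\delta/50$.

Split $W_0^\perp=L_1\oplus L_2$ orthogonally and at random, with dimensions $d_2=\lfloor n/A\rfloor$ and $d_1=n-1-d_2$. Whp every labeled point has squared projection at most $4d_i$ on $L_i$. Apply Lemma 3 to these points with $t_i=\delta/200$, in $L_1$ at scale $c\delta$ and in $L_2$ at scale $s$. The latter is allowed because $\delta/s\ge e^A$. Call the resulting sets $Q_1$ and $Q_2$.

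Let $\nu$ be the law of $W=(W_0+z)/|W_0+z|$, where $z$ is the Gaussian vector of Lemma 3 conditioned on $Q_1$. Every $W$ in the support of $\nu$ satisfies $W+Q_2\subset\operatorname{int}\mathcal S$, and any two of them form an angle below $\pi/2$. Bounding the Gaussian density by its maximum gives

$$\nu\{W':\angle(W,W')\le t\}\le(Ct/\delta)^{d_1}.\tag{8}$$

*Reduction to an energy.* Let $m(y)=|y_1|-\tau|y_2|$, which is negative exactly when the doublet is cut. Define

$$\phi(y)=\mathbb E\big(3|g|-m(y)/s\big)_+^2,\qquad X=\min_{W\in\operatorname{supp}\nu}\ \sum_{\mu\text{ unlabeled}}\phi(G^\mu W).$$

Moving horizontally towards the wedge shows that $\mathbb E\operatorname{dist}(y+2sg,\operatorname{sgn}(y_1)K)^2\le s^2\phi(y)$.

The minimizer and its gap variables are independent of the restrictions of the unlabeled data to $L_2$. Moreover $\omega(Q_2)^2\ge s^2d_2/4$. By Lemma 2(i), it suffices to prove that $X\le n/(5A)$ whp.

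I will use the bounds

$$\phi\le Ce^{-m/s}\ \text{ if }m\ge0,\qquad\phi\le C(1+\theta^2y_2^2/s^2)\ \text{ if }m<0.\tag{9}$$

*First moment.* Let $f=\mathbf 1_{m\ge0}\,e^{-\beta\phi}$, $\chi=1-f$, and

$$Z=\int\prod_{\mu\text{ unlabeled}}f(G^\mu W)\,d\nu(W).$$

By Eq. (9), the function $\chi-\mathbf 1_{m<0}$ is nonnegative and its Lebesgue integral over $y_1$ is at most $C\beta s=C/\alpha_u$. Consequently

$$\bar\chi:=\mathbb E\chi(g)\le\varepsilon+C/\alpha_u,\qquad\int\chi(y)\,dy_1\le C\varepsilon(1+|y_2|).\tag{10}$$

Since $A\varepsilon\le1$, I get $\mathbb EZ=(1-\bar\chi)^{p_u}\ge e^{-(A+C)n}$.

*Second moment.* For $y,y'$ with correlation $\cos t$, let $R(t)=\mathbb Ef(y)f(y')/(1-\bar\chi)^2$. Then $\mathbb EZ^2/(\mathbb EZ)^2$ is the $\nu\otimes\nu$ average of $R(\angle(W,W'))^{p_u}$.

Given $y$, the coordinate $y_1'$ has density at most $C/t$ and is independent of $y_2'$. Eq. (10) then gives

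$$R(t)\le1+4\,\mathbb E\chi(y)\chi(y')\le1+C\varepsilon^2/t.$$

The pairs with $t\ge A^{18}/\alpha_u$ therefore contribute at most $\exp(CnA^{-16})$.

For closer pairs, write $\mathbb Ef(y)f(y')=1-\bar\chi-\mathbb E\chi(y)f(y')$. By Eq. (5), the last expectation is at least $c\min(t,\theta)-C/\alpha_u$. Thus

$$R(t)^{p_u}\le\exp\{n[A+C-c\alpha_u\min(t,\theta)]\}.$$

By Eq. (8), the pairs with $j-1\le\alpha_ut\le j$ contribute at most

$$\exp\{n[\log j+C-c\min(j-1,A)-\tfrac12\log M]\}.$$

The quantity $\log j-c\min(j-1,A)$ is bounded above by an absolute constant for $1\le j\le\lceil A^{18}\rceil$. For $M$ large, all these contributions tend to zero.

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $\frac18\exp(-CnA^{-16})$. Since $Z\le e^{-\beta X}$, on this event $X\le2An/\beta=n/(10A)$.

*Concentration.* Resampling one unlabeled doublet raises $X$ by at most the value of $\phi$ for the new doublet at the old minimizer. Inequality (A3) of App. A therefore applies with

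$$V=p_u\,\mathbb E\phi(g)^2\le Cp_u\theta(\theta/s)^4\le CnA^{13}.$$

Comparing its lower-tail bound with the probability just obtained gives $\mathbb EX\le n/(10A)+CnA^{-3/2}$. For $A_0$ large this is at most $n/(6A)$. As $\operatorname{Var}X\le V=O(n)$, whp $X\le n/(5A)$. ∎

## 5 The UNSAT phase

### 5.1 The RS bound

Let $N=2(p_s+p_u)$ and $D=K^{p_s}\times(K\cup-K)^{p_u}\subset\mathbb R^N$. A solution exists only if the range of the full data matrix contains a unit vector of $D$.

For a standard Gaussian $h\in\mathbb R^N$, Eq. (2) gives $\operatorname{dist}(h,D)^2=(1-\delta+\delta_{\rm RS}+o(1))n$ whp. Suppose $\delta<\delta_{\rm RS}$. Then $N>n$, and the range is distributed as the kernel of an $(N-n)\times N$ Gaussian matrix $H$.

Every unit $y\in D$ satisfies $(h\cdot y)_+^2\le|h|^2-\operatorname{dist}(h,D)^2$. Gordon's inequality (A1) thus gives, whp,

$$\min_{y\in D,\,|y|=1}|Hy|\ge\sqrt{N-n}-\sqrt{N-(1-\delta+\delta_{\rm RS})n}-o(\sqrt n)>0.$$

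This completes the proof of Theorem 2. ∎

### 5.2 Counting solutions by their unlabeled contacts

Given the labeled data, let $\pi_k$ be the probability that a uniformly random subspace of codimension $k$ contains a nonzero vector of $\mathcal S$.

**Lemma 4.** *Given the labeled data, the probability that the problem is SAT is at most*

$$2\sum_{k=0}^{n-1}\binom{2p_u}k\,\pi_k\,(1-\varepsilon)^{p_u-k}.\tag{11}$$

*Proof.* Fix a unit vector $e$. The solutions form an open cone, so if one exists there is one with $e\cdot W=1$ or with $e\cdot W=-1$. I treat the first case; the second accounts for the factor 2.

Keep the labels of this solution and make all the inequalities weak. Let $W$ be the point of smallest norm of the resulting polyhedron in $\{e\cdot W=1\}$. Let $J$ be the set of unlabeled points orthogonal to $W$. Almost surely $k=|J|<n$.

The other unlabeled constraints are slack at $W$. By convexity, $W$ is also the point $W_J$ of smallest norm in $\mathcal S\cap J^\perp\cap\{e\cdot W=1\}$.

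For a fixed index set $J$, the subspace $J^\perp$ is uniformly distributed, so $W_J$ exists with probability at most $\pi_k$. At least $p_u-k$ doublets have no point in $J$. They are independent of $W_J$, and each is left uncut with probability $1-\varepsilon$. A union bound over $J$ concludes. ∎

The central estimate is the following. It holds for a typical labeled sample, and no average over the labeled data is taken.

**Proposition 3.** *There are absolute constants $\theta_0,\delta_0>0$ such that, for $\theta\le\theta_0$ and $0<\delta\le\delta_0$, whp*

$$\pi_k\le e^{o(n)}\left(\frac{C\delta n^2}{k^2}\right)^k\qquad\text{for all }1\le k<n.$$

*Proof.* The idea is to enclose a section of $\mathcal S$ in a polytope, using the contact forces of an almost maximal-margin solution. Choose $\theta_0,\delta_0$ small, so that in particular $\alpha_s\ge1.9$.

*Almost balanced forces.* The function $\kappa\mapsto\mathbb E|F_\kappa(g)|^2$ is convex, with derivative $2\,\mathbb E\,e_1\cdot F_0(g)\ge c$ at zero. So there is $\kappa\in(0,C\delta]$ for which $\psi(1)=1$. Eq. (3) gives $0<1+b\le C\delta$ and $\psi'(1)<1$.

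By Lemma 1(b), the forces $\lambda^\mu=F_\kappa(h^\mu)\in K^*$ satisfy $|G^T\lambda|\le C\delta n$. Hence

$$\sum_\mu\lambda^\mu\cdot G^\mu W\le C\delta n|W|,\tag{12}$$

and every term is nonnegative when $W\in\mathcal S$.

*Weighted rows.* If $\lambda^\mu$ is a positive multiple of $e_\pm$, select the corresponding point of the doublet as a row, with weight $|\lambda^\mu|$. If $\lambda^\mu\in\operatorname{int}K^*$, select both $u^\mu$ and $v^\mu$, each with weight $(\tau\lambda_1^\mu-|\lambda_2^\mu|)/2$. For $y\in K$ and $\lambda\in K^*$,

$$\lambda\cdot y\ge(\lambda_1-|\lambda_2|/\tau)\,y_1\ge\tfrac12(\tau\lambda_1-|\lambda_2|)(|y_1|+|y_2|).$$

So on $\mathcal S$ the left side of Eq. (12) dominates the weighted sum of $|a\cdot W|$ over the selected rows $a$.

A doublet contributes $\operatorname{rank}\nabla F_\kappa(h^\mu)$ rows, and $\alpha_s\mathbb E\operatorname{rank}\nabla F_\kappa(g)=-b\ge1-C\delta$. A weight is at most $x$ only if $h^\mu$ lies within distance $Cx$ of one of four fixed lines.

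Apply Lemma 1(b), with $\eta$ small, on the finite grid $x\in\delta\mathbb N\cap[0,1]$. It follows that, for all $x\ge0$, at least $n-\ell-Cxn$ rows have weight above $x$, where $\ell=\lceil C\delta n\rceil$.

Let $a_1,\dots,a_{n-\ell}$ be the heaviest rows, in increasing order of weight. The weight of $a_i$ is then at least $ci/n$. Therefore

$$\sum_{i=1}^{n-\ell}i\,|a_i\cdot W|\le C\delta n^2|W|\qquad(W\in\mathcal S).\tag{13}$$

*A bounded section.* By (A1), whp every unit $W$ satisfies

$$\sum_{\mu\text{ labeled}}|u^\mu\cdot W|\ge p_s\sqrt{2/\pi}-\sqrt{p_sn}-o(n)\ge cn.$$

On $\mathcal S$ the absolute values can be dropped, and whp $|\sum_\mu u^\mu|\le2n$. Let $e$ be the direction of $\sum_\mu u^\mu$. The section $P=\mathcal S\cap\{e\cdot W=1\}$ then meets every ray of $\mathcal S$ and lies in the ball of radius $C$.

Let $H$ be a $k\times n$ standard Gaussian matrix. Its kernel meets $P$ exactly when $-He\in H(P-e)$. The vector $He$ is independent of $H(P-e)$ and has density at most one. Hence

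$$\pi_k\le\mathbb E_H\operatorname{vol}_k(HP).$$

Let $a_i^*$ be the basis of $\operatorname{span}(a_i)$ dual to the $a_i$. Let $f_1,\dots,f_\ell$ be an orthonormal basis of the orthogonal complement. By Eq. (13), $P$ lies in the symmetric convex hull of the $n$ vectors

$$\frac{C\delta n^2}i\,a_i^*\quad(i\le n-\ell),\qquad C\sqrt\ell\,f_j\quad(j\le\ell).\tag{14}$$

App. C shows that whp the image of this polytope under $H$ has mean volume at most $e^{o(n)}(C\delta n^2/k^2)^k$, for all $k$. ∎

### 5.3 Proof of Theorem 1 and of the Corollary

*Lower bound on $\delta_-$.* If $\alpha_u\le1$ or $\theta\ge\theta_0$, then $\delta_{\rm RS}\ge c\min(1,\Psi)$ and Theorem 2 suffices.

Otherwise let $0<\delta\le\delta_0$ and insert Proposition 3 in Eq. (11). Put $x=k/n$, and use $\binom{2p_u}k\le(2e\alpha_u/x)^k$ and $(1-\varepsilon)^{-k}\le2^k$. Whp over the labeled data, the probability of SAT is at most

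$$\exp\left\{n\left[-A+\max_{0\le x\le1}x\log\frac B{x^3}+o(1)\right]\right\},\qquad B=C\delta\alpha_u.$$

The maximum is at most $3B^{1/3}/e$, and also at most $\max(0,\log B)+3/e$. The problem is therefore UNSAT whp if $\delta\alpha_u\le cA^3$, or if $A\ge2$ and $\delta\alpha_u\le ce^A$. Since $A^3/\alpha_u=\alpha_u^2\theta^3/\pi^3$, and $A^3\ge ce^A$ for $1\le A\le2$, this gives $\delta_-\ge c\min(1,\Psi)$.

*Upper bound on $\delta_+$.* Sec. 4 gives $\delta_+\le C\Psi$ in the ranges $\alpha_u\le c$, $1\le\alpha_u\le c/\theta$ and $\alpha_u\ge\pi A_0/\theta$. Any other $\alpha_u$ can be increased by a bounded factor to reach one of these ranges, keeping $A\le A_0$. This changes $\Psi$ by a bounded factor and does not decrease $\delta_+$. Finally, $\delta_+\le1$ by definition. ∎

*The Corollary.* Using only $\pi_k\le1$, Eq. (11) shows that for $\alpha_u\ge1$ the problem is UNSAT whp when $A>\log(4e\alpha_u)$, whatever $\alpha_s$ is. For small $\theta$ this holds at $A=\Lambda+C$.

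For $A>1$ one has $\Psi=\theta e^A/(\pi A)$. As $\theta\to0$, this tends to $e^{-a}/\pi$ at $A=\Lambda-a$, and it equals $\theta^{1-t+o(1)}$ at $A=t\Lambda+O(1)$. Theorem 1 and monotonicity in $\alpha_u$ give the remaining statements. ∎

## 6 Discussion and outlooks

For Gaussian doublets, the conclusion of [8] that unlabeled data lower the storage capacity is confirmed, together with the initial rate of decrease. Beyond bounded unlabeled loads, the RS formula misses the order of magnitude. It is too small by a factor of order $\alpha_u$ in the intermediate regime, and it does not capture the final exponential collapse.

The three regimes also differ in how solutions are found. In the first two, the unlabeled doublets take their labels from a single classifier built from the labeled data, and what remains is a linear program. Theorem 1 shows that this form of self-training achieves the smallest possible loss up to a constant factor. In the third regime the proof searches exponentially many labelings, and I do not know whether an efficient algorithm can match it.

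Several questions remain. I have not determined the constant factors in Theorem 1, nor proved that $\delta_-=\delta_+$. At small load, Theorem 2 bounds the correction to $\delta_{\rm RS}$ by $C\alpha_u^{5/3}\theta^3$ but gives no positive lower bound for it. The intermediate regime suggests that its true order is $\alpha_u^2\theta^3$. Finally, the proofs use the Gaussian law throughout, and I make no claim about patterns on the hypercube.

## A Gaussian estimates

I use Gaussian concentration for Lipschitz functions and the following three results.

**(A1) Gordon's inequality** ([20], in the form of [21]). Let $\mathcal X,\mathcal Y$ be compact sets, $\varphi$ a continuous function, and $H,g,h$ a standard Gaussian matrix and two independent standard Gaussian vectors. For every $t$,

$$\mathbb P\Big(\min_{\mathcal X}\max_{\mathcal Y}\,[y\cdot Hx+\varphi(x,y)]<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal X}\max_{\mathcal Y}\,[\,|x|\,g\cdot y+|y|\,h\cdot x+\varphi(x,y)]\le t\Big).$$

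**(A2) Šidák's inequality** [22]. For a centered Gaussian vector $z$,

$$\mathbb P(|a_i\cdot z|\le t_i\ \text{for all }i)\ge\prod_i\mathbb P(|a_i\cdot z|\le t_i).$$

**(A3) Exponential Efron–Stein inequality** [23]. Let $X$ be a function of independent variables, and let $X^{(\mu)}$ be its value after resampling the $\mu$-th one. Suppose that $\sum_\mu\mathbb E'(X^{(\mu)}-X)_+^2\le V$ almost surely, where $\mathbb E'$ averages over the resampling. Then $\operatorname{Var}X\le V$ and $\mathbb P(X\le\mathbb EX-t)\le e^{-t^2/4V}$.

*Proof of Lemma 2.* (i) Let $K_\sigma=\prod_\mu\sigma^\mu K$, and let $G_u$ be the matrix of unlabeled data. If $y+G_uQ$ misses $\operatorname{int}K_\sigma$, separation gives

$$\min_{\lambda\in K_\sigma^*,\,|\lambda|=1}\ \max_{z\in Q}\ \lambda\cdot(y+G_uz)\le0.$$

The auxiliary process in (A1) is $h\cdot z+\lambda\cdot(y+|z|g)$, with $h,g$ standard Gaussian vectors. Choose for $z$ the maximizer $z_h$ of $h\cdot z$. The auxiliary min-max is then at least

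$$\max_Qh\cdot z-\operatorname{dist}(y+|z_h|g,K_\sigma).$$

The first term has mean at least $w\sqrt n$. The function $t\mapsto\mathbb E\operatorname{dist}(y+tg,K_\sigma)$ is even and convex, so the second term has conditional mean at most $w_0\sqrt n$ given $h$. Both terms are $s$-Lipschitz, in $h$ and in $g$ respectively. Now (A1) with $t=(w-w_0)\sqrt n/2$ proves the claim.

(ii) The variables $y^\mu=G^\mu W_1$ are standard Gaussian and independent of the restrictions of the $G^\mu$ to $W_1^\perp$. Let $y'=y+sg$ and $\sigma=\operatorname{sgn}y_1$.

If $y_1'$ has sign $\sigma$, then $\operatorname{dist}(y',\sigma K)=\operatorname{dist}(y',K\cup-K)$. Otherwise $|y_1|,|y_1'|\le s|g_1|$, and by reflection the two squared distances differ by at most $4|y_1'|(|y_1'|+\tau|y_2'|)$. Averaging gives

$$\mathbb E\operatorname{dist}(y',\sigma K)^2\le\frac{1+s^2}{\alpha_*^{\rm RS}}+Cs^2(s+\theta)\le\frac1{\alpha_*^{\rm RS}}+Cs^2(s+\theta).$$

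The law of large numbers and part (i) provide $z\in Q$ such that $W_1+z$ satisfies the unlabeled constraints strictly. Shrinking $z$ slightly makes the labeled constraints strict too. ∎

*Proof of Lemma 3.* Let $z\sim N(0,s^2I_L/d)$. Each $a_i\cdot z$ has variance at most $4s^2$. By (A2), the intersection of the slabs has measure at least

$$\prod_i\big(1-e^{-t_i^2/8s^2}\big)\ge e^{-d/50}.$$

Since $\mathbb P(|z|>2s)\le e^{-d/2}$, the set $Q$ has measure at least $e^{-d/40}$.

Concentration then gives $\mathbb E\operatorname{dist}(z,Q)^2\le s^2/20+s^2/d$. Testing with the point of $Q$ nearest to $z$,

$$\frac s{\sqrt d}\,\omega(Q)\ge\mathbb E|z|^2-\mathbb E\,|z|\operatorname{dist}(z,Q)\ge\frac{s^2}2.\qquad∎$$

*Proof of Eq. (5).* Write $y'=y\cos t+g\sin t$. Consider the event

$$1\le|y_2|\le2,\qquad0<\tau|y_2|-y_1<t,\qquad g_1\ge3,\qquad|g_2|\le1.$$

It has probability at least $ct$. On it $y\notin K$, while $y_1'-\tau|y_2'|\ge-t+2\sin t>0$. Replacing the upper bound $t$ in the event by $\min(t,\tau)$ also forces $y_1>0$, which gives the second inequality. ∎

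## B Message passing

Here I prove Lemma 1. The maps $\psi$ and $\psi+\gamma$ are contractions of $[0,1]$, with fixed points $q_*$ and $1$. Also $q_*>0$, because $\mathbb EF(g)\in K+\kappa e_1$ implies $\psi(0)>0$.

### B.1 Approximate solutions

Let $x^0,\zeta',\zeta$ be independent $N(0,I/n)$ vectors, and let $T$ be a large integer. Set $\zeta^t=\zeta'$ for $t\le T$ and $\zeta^t=\zeta$ for $t>T$. Starting from $h^0=Gx^0$, iterate

$$x^{t+1}=\tfrac1nG^TF(h^t)-bx^t+\sqrt\gamma\,\zeta^{t+1},\qquad h^{t+1}=Gx^{t+1}-F(h^t).$$

After rescaling, and conditionally on $x^0,\zeta',\zeta$, this is an iteration with uniformly Lipschitz nonlinearities. The state evolution theorem [24, Theorem 1] gives the following limits in probability as $n\to\infty$.

- The overlaps $x^t\cdot x^{t'}$ converge to $q_{t,t'}$, where $q_{0,0}=1$, $q_{0,t}=0$ for $t\ge1$, and
$$q_{t+1,t'+1}=\psi(q_{t,t'})+\gamma\,\mathbf 1\{\zeta^{t+1}=\zeta^{t'+1}\}.$$
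- The empirical law of the pairs $(h^{t,\mu},h^{t',\mu})$ converges, with second moments, to that of two standard planar Gaussians with correlation $q_{t,t'}$.
- For $t>T$, one has $\zeta\cdot x^t\to\sqrt\gamma$.

In particular $q_{t,t}=1$. By contraction, as $T\to\infty$,

$$q_{T-1,T}\to1,\qquad q_{2T-1,2T}\to1,\qquad q_{T,2T}\to q_*.$$

So for any $\eta'>0$ and $T$ large, whp

$$|Gx^t-h^t-F(h^t)|\le\eta'\sqrt n\qquad(t=T,\,2T).$$

If $\gamma=0$, the first recursion also gives $|G^TF(h^T)-(1+b)nx^T|\le\eta'n$.

### B.2 Rounding

Let $\eta'\le c\kappa$. I claim that whp every $x$ with $\operatorname{dist}(Gx,(K+\kappa e_1)^{p_s})\le\eta'\sqrt n$ lies within $2\eta'$ of some $\tilde x$ with $G\tilde x\in(K+\frac\kappa2e_1)^{p_s}$.

If this fails for some $x$, separation gives a unit $\lambda\in(K^*)^{p_s}$ with

$$\lambda\cdot Gx+2\eta'|G^T\lambda|<\tfrac\kappa2\textstyle\sum_\mu\lambda_1^\mu.$$

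On the other hand, $\lambda\cdot Gx\ge\kappa\sum_\mu\lambda_1^\mu-\eta'\sqrt n$. Together these give

$$|G^T\lambda|<\sqrt n/2,\qquad\|\lambda\|_1\le4\eta'\sqrt n/\kappa\le4c\sqrt n.$$

For a standard Gaussian $g\in\mathbb R^{2p_s}$ and any $a>0$, all unit vectors with this $\ell_1$ bound satisfy

$$g\cdot\lambda\le4ca\sqrt n+\Big(\sum_i(|g_i|-a)_+^2\Big)^{1/2}.$$

With $a$ large and then $c$ small, this is at most $\sqrt n/4$ whp. By (A1), whp all such vectors have $|G^T\lambda|\ge\sqrt n/2$. This proves the claim.

Take $W_1=\tilde x^T/|\tilde x^T|$ and $h=h^T$. For $\eta'$ small and $T$ large, (a) and (b) hold. Moreover, whp the vector

$$z=\frac{\tilde x^{2T}}{W_1\cdot\tilde x^{2T}}-W_1$$

belongs to $Q$ and satisfies $\zeta\cdot z\ge\sqrt\gamma/q_*-\eta/2$.

The set $Q$ is independent of $\zeta$ and contains the origin, so $\max_Q\zeta\cdot z\ge0$ always. Averaging over $\zeta$ gives (c). ∎

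## C Volume of the projected polytope

Let $U$ be the $n\times n$ matrix whose columns are the vectors (14), and let $B_1^n$ be the unit ball of $\ell_1$. I have to bound $\mathbb E_H\operatorname{vol}_k(HUB_1^n)$.

### C.1 Reduction to determinants

Vaaler's theorem [25] states that every central $k$-dimensional section of $[-1,1]^n$ has volume at least $2^k$. For a $k\times n$ matrix $\Gamma$ of full rank, the polar of $\Gamma B_1^n$ therefore has volume at least $2^k\det(\Gamma\Gamma^T)^{-1/2}$.

By the Blaschke–Santaló inequality, the volumes of a symmetric convex body in $\mathbb R^k$ and of its polar have product at most $(2\pi e/k)^k$. Hence

$$\operatorname{vol}_k(\Gamma B_1^n)\le(\pi e/k)^k\det(\Gamma\Gamma^T)^{1/2}.$$

Take $\Gamma=HU$. The Cauchy–Binet formula and Jensen's inequality give

$$\mathbb E_H\operatorname{vol}_k(HUB_1^n)\le(\pi e/k)^k\sqrt{k!\,S_k},\tag{15}$$

where $S_k$ is the sum of the Gram determinants of all sets of $k$ columns of $U$.

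### C.2 A bound uniform in the choice of the rows

The rows $a_i$ depend on the data, but they form one of at most $6^{p_s}$ possible selections. For a fixed selection they are independent standard Gaussian vectors.

Fix a selection and a set $J$ of $j$ of its rows. By the Schur complement formula, $\det\operatorname{Gram}(a_i^*:i\in J)=1/\Delta$, where $\Delta$ is the Gram determinant of the rows in $J$ after projection orthogonally to the other rows. They are projected onto a space of dimension $\ell+j$. So $\Delta$ is distributed as a product of independent variables $\chi^2_{\ell+1},\dots,\chi^2_{\ell+j}$.

Let $t=\lfloor\sqrt n\rfloor$, so that $2t\le\ell$ for large $n$. Then

$$\mathbb E(\chi^2_{\ell+i})^{-t}=\prod_{a=1}^t(\ell+i-2a)^{-1}\le i^{-t}.$$

Markov's inequality gives $\mathbb P(1/\Delta>e^{n^{2/3}}/j!)\le e^{-tn^{2/3}}$. This survives a union bound over the $6^{p_s}2^n$ choices. Therefore whp, for all $J$,

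$$\det\operatorname{Gram}(a_i^*:i\in J)\le e^{n^{2/3}}/|J|!\,.$$

### C.3 Summation

The product formula $\sinh(\pi z)/(\pi z)=\prod_i(1+z^2/i^2)$ gives

$$\sum_{|J|=j}\ \prod_{i\in J}i^{-2}\le\frac{\pi^{2j}}{(2j+1)!}\le\frac{\pi^{2j}}{j!^2}.$$

The Gram determinants of the $j$-element subsets of the first family in (14) thus sum to at most $e^{o(n)}(C\delta n^2)^{2j}/j!^3$.

For the second family the sum is $\binom\ell j(C\ell)^j$. This is at most $(C\delta n^2)^{2j}/j!^3$ as well, because $\ell\le C\delta n$ and $j!\le n^j$.

The two families are orthogonal, so their determinants multiply:

$$S_k\le e^{o(n)}(C\delta n^2)^{2k}\sum_{j=0}^k\frac1{j!^3(k-j)!^3}\le e^{o(n)}\frac{(C\delta n^2)^{2k}}{k!^3}.$$

Substituting in Eq. (15) and using $k!\ge(k/e)^k$ gives the bound $e^{o(n)}(C\delta n^2/k^2)^k$, uniformly in $k$. ∎
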